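\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm I}
\newcommand{\h}{\mathrm h}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmc}{\operatorname{mmc}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Multi-Pass Quantum Streaming Lower Bounds for Frequency Moments and Symmetric Norms via a Quantum Distributed Data Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much quantum memory a streaming algorithm needs when it may read its input several times. For every fixed $p>2$, we prove that approximating the frequency moment $F_p$ over $n$ items in $P$ passes requires $\Omega(n^{1-2/p}/(P^3\log n))$ qubits, even without deletions. This is tight up to polylogarithmic factors whenever $P$ is polylogarithmic. The best earlier multi-pass bound, which follows from work of Jain, Radhakrishnan and Sen (2003), is $\Omega(n^{1-3/p}/P^3)$ and says nothing for $p\le3$. For polylogarithmically many passes over streams with deletions, we also determine the quantum space complexity of every symmetric norm up to polylogarithmic factors.

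The main tool is a quantum version of the \emph{distributed data processing inequality} of Braverman, Garg, Ma, Nguyen and Woodruff. It holds for machines with unlimited private quantum memory and prior entanglement.
\end{abstract}

\section{Introduction}

Repeated passes over a data stream are worth more to a quantum algorithm than to a classical one. A later pass can undo the work of an earlier one, and amplitudes created in different passes can interfere. Montanaro~\cite{Mon} used this to estimate several frequency moments with less memory than any classical algorithm making as many passes.

This paper concerns the high moments. A stream of items from $[n]$ defines frequencies $f_1,\dots,f_n$, and the task is to approximate $F_p=\sum_a f_a^p$ for a fixed $p>2$. Classically, $\tilde O(n^{1-2/p})$ bits suffice in one pass~\cite{IW}, and $\Omega(n^{1-2/p}/P)$ bits are needed in $P$ passes~\cite{AMS,BJKS,CKS,Jay}. Hamoudi and Magniez~\cite{HM} broke the classical bound for $p\ge3$ with a $P$-pass algorithm that uses $\tilde O(n^{1-2/p}/P^2)$ qubits. This raises the question of whether quantum algorithms with a few passes can also improve the exponent of $n$. For instance, can $F_3$ be approximated with polylogarithmically many passes and qubits?

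The known lower bounds leave this open. Those of~\cite{Mon} are not polynomial in $n$ for finite $p$ and constant accuracy. The closest work is that of Jain, Radhakrishnan and Sen~\cite{JRS}. Their Result~3 states that promise set disjointness with $r$ messages needs $\Omega(n/r^2)$ qubits in total. The standard reduction uses $k=\Theta(n^{1/p})$ parties and $Pk$ messages, and so gives the space bound $\Omega(n^{1-3/p}/P^3)$. Their Result~2, a bound of $\Omega(n/(r^3k^{r+1}))$ for the two-party $\ell_\infty$ problem with gap $k$, gives the exponent $1-2/p$ for one pass with deletions. It drops to $1-4/p$ for two passes.

We answer the question in the negative. A $P$-pass quantum algorithm for $F_p$ needs
\[
\Omega\!\left(\frac{n^{1-2/p}}{P^3\log n}\right)
\]
qubits, even on insertion-only streams of length $O(n)$ (Theorem~\ref{thm:moments}). Hence the quantum space complexity is $\tilde\Theta(n^{1-2/p})$ for polylogarithmically many passes, and $n^{1-2/p\pm o(1)}$ for $n^{o(1)}$ passes. For every $p>2$, polylogarithmic memory forces polynomially many passes. We do not obtain the exact tradeoff for polynomially large $P$: a factor $\tilde O(P)$ separates our bound from~\cite{HM}.

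The conclusion extends beyond moments. B{\l}asiok et al.~\cite{BBCKY} showed that the classical space complexity of any symmetric norm $\ell$, on streams with deletions, is $\mmc(\ell)^2$ up to polylogarithmic factors. Here $\mmc$ is the maximum modulus of concentration. We prove that the same formula holds for quantum algorithms with polylogarithmically many passes (Theorem~\ref{thm:norms}).

Our proof follows the plan that Braverman, Garg, Ma, Nguyen and Woodruff~\cite{BGMNW} designed for sparse mean estimation. A direct-sum argument isolates one coordinate on which the protocol reveals little information \emph{under the null distribution}. A distributed data processing inequality then shows that a signal on this coordinate goes unnoticed. Most of our work lies in finding a quantum form of that inequality.

\subsection{Quantum Distributed Data Processing Inequality}

\noindent{\bf Detection on a ring: } There are $m$ machines with independent inputs, and a quantum message travels $P$ times through machines $1,\dots,m$. Fix distributions $\mu_0,\mu_1$ on a finite set. For $T\subseteq[m]$, let $\rho_T$ be the final state of the message when the machines in $T$ draw their inputs from $\mu_1$ and the others from $\mu_0$. We want to bound the Hellinger distance $\h(\rho_\emptyset,\rho_T)$. The bound is in terms of an information cost $\IC$, defined in~\eqref{eq:ic}, which refers only to the run with $T=\emptyset$.

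\begin{definition}[SDPI constant]\label{def:sdpi}
Let $Z$ be a uniform bit and $X\sim\mu_Z$. The constant $\beta(\mu_0,\mu_1)\le1$ is the least $\beta$ such that $\I(Z;Q)\le\beta\,\I(X;Q)$ for every quantum system $Q$ prepared from $X$.
\end{definition}

For classical protocols and $\mu_1\le c\mu_0$, Theorem~3.1 of~\cite{BGMNW} bounds the squared Hellinger distance between the runs $T=\emptyset$ and $T=[m]$ by $O(c\beta)$ times the information cost under $\mu_0$. Its proof compares the null run with the $m$ runs in which a single machine switches to $\mu_1$. By an inequality of Jayram~\cite{Jay}, the \emph{squares} of these $m$ distances can be added. Quantumly the distances themselves can add up, and the statement for $T=[m]$ is false (Appendix~\ref{app:example}). We restore it by taking $T$ to be a random set with gaps at every scale.

\begin{definition}[Gapped set]\label{def:gap}
Let $k\ge2$ be an integer, $L=\lfloor\log_2k\rfloor$ and $m=200k(L+2)$. Let $\Lambda_1,\dots,\Lambda_k\in\{0,\dots,L\}$ be independent with $\Pr[\Lambda_r>s]=2^{-s-1}$ for $0\le s<L$. Independently choose $i_1$ uniformly from $[m/2]$, and put
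\[
i_{r+1}=\begin{cases}i_r+2^{\Lambda_r}&\text{if }i_r\le m-k,\\ i_r&\text{otherwise.}\end{cases}
\]
The \emph{gapped set} is $T=\{i_1,\dots,i_k\}\cap[m-k]$.
\end{definition}

We have $\E\,2^{\Lambda_r}=(L+2)/2$ and $m/2-k\ge99k(L+2)$. By Markov's inequality,
\begin{equation}\label{eq:size}
\Pr[|T|=k]\ge0.99 .
\end{equation}

\begin{theorem}[Quantum distributed SDPI]\label{thm:main}
Suppose $\mu_1\le c\mu_0$ and let $\beta=\beta(\mu_0,\mu_1)$. Let $k,m,T$ be as in Definition~\ref{def:gap}. Every $P$-pass ring protocol $\Pi$ satisfies
\[
\E_T\,\h^2(\rho_\emptyset,\rho_T)\le 2^{11}(c+1)\beta\cdot P\cdot\frac km\cdot\IC(\Pi).
\]
\end{theorem}

\begin{remark}
Several passes make it impossible to follow the message alone. A machine uses the same input each time, so the successive states of the message do not form a Markov chain. Also, from the second pass on, the message may depend on gaps that lie ahead of it. We therefore argue by induction on the machines and treat all passes at once.
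\end{remark}

\begin{remark}
Our information cost charges, in each pass, for everything revealed so far. This is the source of the third factor of $P$, here and in~\cite{JRS}. For two-party disjointness the corresponding loss has been removed~\cite{BGKMT,YZ}. We do not know how to do so in the present setting.
\end{remark}

\noindent{\bf Organization of the paper: } Section~\ref{sec:setup} defines the model and a substitute for the cut-paste property. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} derives the streaming bounds. Two ingredients are proved afterwards: the direct-sum theorem in Section~\ref{sec:sum} and a geometric lemma in Section~\ref{sec:smooth}. Standard facts are listed in Appendix~\ref{app:tools}.

\section{Problem Setup, Notation and Preliminaries}\label{sec:setup}

\subsection{Streaming algorithms and ring protocols}

All Hilbert spaces are finite-dimensional, and information is measured in bits.

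\medskip\noindent{\bf Streaming algorithms: } An algorithm with space $S$ keeps $S$ qubits, which include any classical memory. For each update it applies an arbitrary quantum channel depending on the update and on the number of the current pass. It may also apply a channel between passes, and it ends with a measurement. In an \emph{insertion-only} stream each update adds $1$ to a coordinate of the frequency vector. In a \emph{turnstile} stream it adds $\pm1$.

\medskip\noindent{\bf Ring protocols: } Machine $j\in[m]$ has a classical input $X_j$ and a private register $R_j$ of any size. The message register $M$ has $S$ qubits. Initially $R_1\cdots R_mM$ is in an arbitrary pure state independent of the inputs. In pass $t=1,\dots,P$, the machines $j=1,\dots,m$ in turn apply a unitary to $R_jM$ that depends on $t$, $j$ and $X_j$. We call this step $(t,j)$. At the end $M$ is measured. Channels are covered by this definition, since their environments can be kept in $R_j$. In particular, if each machine holds one segment of a stream, a streaming algorithm with space $S$ gives a ring protocol with $S$-qubit messages.

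As in~\cite{JRS}, we purify the inputs. Machine $j$ owns $A_j=X_jX_j'R_j$. To draw from $\mu_b$, it begins its first step by preparing $\sum_x\sqrt{\mu_b(x)}\ket x\ket x$ in $X_jX_j'$. Afterwards it uses $X_j$ only as a control and never touches $X_j'$. Let $V^b_{t,j}$ be the resulting unitary on $A_jM$ at step $(t,j)$.

For $T\subseteq[m]$, \emph{run $T$} uses $b=T(j)$ at machine $j$, where $T(j)$ indicates whether $j\in T$. Let $\psi^T_{t,j}$ be the global state vector after step $(t,j)$, and $\psi^T_{t,0}$ the one at the start of pass $t$. The vector $\psi^T_{1,0}$ does not depend on $T$. We write $V^T_{t,\le j}=V_{t,j}^{T(j)}\cdots V_{t,1}^{T(1)}$.

\medskip\noindent{\bf Information cost: } For $i\le j$, let $Q_{i,j}=A_{<i}A_{>j}M$ consist of all registers not owned by machines $i,\dots,j$. Define
\begin{equation}\label{eq:ic}
\IC(\Pi)=\sum_{t=1}^P\ \sum_{1\le i\le j\le m}\I(X_i;Q_{i,j})_{\psi^\emptyset_{t,j}} .
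\end{equation}
Summing over pairs $i\le j$ charges for how long an input is remembered. This is modelled on the classical streaming information costs of~\cite{BGW,BGLWWZ}.

\subsection{Hellinger distance and a cut-paste property for histories}

For density matrices let $\h^2(\rho,\sigma)=1-\|\sqrt\rho\sqrt\sigma\|_1$. For commuting states this is the usual squared Hellinger distance.

Classical cut-paste arguments~\cite{BJKS} rest on a factorization of transcript probabilities. Quantum ones~\cite{JRS,NT} instead use local unitaries supplied by Uhlmann's theorem. We organize these unitaries as symmetries of a family of sets.

Let $\mathcal H$ be the global Hilbert space and let $\mathcal E$ be the orthogonal direct sum of $2P$ copies of $\mathcal H$. We write its elements as $(x_t,y_t)_{t=1}^P$ and call them \emph{histories}. The history of run $T$ at cut $j\in\{0,\dots,m\}$ is
\[
z^T_j=(\psi^T_{t,0},\psi^T_{t,j})_{t=1}^P .
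\]
Let $\mathbf V_j^b$ be the unitary $(x_t,y_t)_t\mapsto(x_t,V^b_{t,j}y_t)_t$ on $\mathcal E$. Then $z_j^T=\mathbf V_j^{T(j)}z^T_{j-1}$.

\begin{definition}
$K^T_j$ is the set of histories for which there are unitaries $U_0=I,U_1,\dots,U_P$ on $A_{\le j}$ with
\begin{equation}\label{eq:K}
U_ty_t=V^T_{t,\le j}\,U_{t-1}x_t\qquad(t=1,\dots,P).
\end{equation}
\end{definition}

Thus $K_j^T$ describes what the first $j$ machines do in run $T$, up to changes of basis in their own registers between passes. It depends only on $T\cap[j]$. It contains $z^T_j$, and it is closed because the unitary group is compact.

An \emph{inner map at cut $j$} has the form $(x_t,y_t)_t\mapsto(W_{t-1}x_t,W_ty_t)_t$, where $W_0=I$ and the $W_t$ are unitaries on $A_{\le j}$. An \emph{outer map at cut $j$} has the form $(x_t,y_t)_t\mapsto(O_tx_t,O_ty_t)_t$, where the $O_t$ are unitaries on $A_{>j}$. Both are unitaries on $\mathcal E$.

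\begin{proposition}[Cut-paste property]\label{prop:cut}
For every $T$ and $j$:
\begin{enumerate}
\item[(a)] $\mathbf V_j^{T(j)}K^T_{j-1}\subseteq K^T_j$ if $j\ge1$;
\item[(b)] inner and outer maps at cut $j$ map $K^T_j$ onto itself;
\item[(c)] $\h^2(\rho_\emptyset,\rho_T)\le P\cdot\dist(z_m^\emptyset,K_m^T)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Multiply~\eqref{eq:K} for cut $j-1$ by $V_{t,j}^{T(j)}$, which commutes with unitaries on $A_{\le j-1}$.

(b) For an inner map, replace $U_t$ by $U_tW_t^{-1}$. For an outer map, $O_t$ commutes with every operator in~\eqref{eq:K}. Both families of maps are closed under inverses.

(c) Let $(x_t,y_t)_t\in K^T_m$ be nearest to $z^\emptyset_m$, with unitaries $U_t$. By~\eqref{eq:K},
\[
\|U_t\psi^\emptyset_{t,m}-V^T_{t,\le m}U_{t-1}\psi^\emptyset_{t,0}\|\le\|\psi^\emptyset_{t,m}-y_t\|+\|\psi^\emptyset_{t,0}-x_t\| .
\]
We have $\psi^\emptyset_{t+1,0}=\psi^\emptyset_{t,m}$ and $U_0\psi^\emptyset_{1,0}=\psi^T_{1,0}$. The triangle inequality over the passes, followed by Cauchy--Schwarz, gives
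$\|U_P\psi^\emptyset_{P,m}-\psi^T_{P,m}\|\le\sqrt{2P}\,\dist(z^\emptyset_m,K^T_m)$.
Since $U_P$ does not act on $M$, Lemma~\ref{lem:tools}(a) gives the claim.
\end{proof}

\section{The Quantum Distributed Strong Data Processing Inequality}\label{sec:main}

We measure the effect of switching machine $i$ alone, as seen from outside the interval $[i,j]$. For $i\le j$ let
\[
\delta_{t,i,j}=\min_W\|W\psi^{\{i\}}_{t,j}-\psi^\emptyset_{t,j}\|,\qquad e_{i,j}^2=\sum_{t=1}^P\delta_{t,i,j}^2,
\]
where $W$ ranges over unitaries on $A_i\cdots A_j$. Such a $W$ commutes with $V^0_{t,j+1}$, so $e_{i,j}$ is nonincreasing in $j$.

Theorem~\ref{thm:main} is the combination of the next two lemmas. They correspond to the two steps in~\cite{BGMNW}: a single-machine bound and a tensorization.

\begin{lemma}\label{lem:single}
If $\mu_1\le c\mu_0$, then $\sum_{i\le j}e_{i,j}^2\le(c+1)\beta\cdot\IC(\Pi)$.
\end{lemma}

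\begin{lemma}\label{lem:tensor}
For the gapped set $T$, $\ \E_T\,\h^2(\rho_\emptyset,\rho_T)\le2^{11}P\,\frac km\sum_{i\le j}e_{i,j}^2$.
\end{lemma}

The first is proved by the change of measure of~\cite{BGMNW}.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Fix $t,i,j$ and write $Q=Q_{i,j}$. Let $\tau_x$ be the state of $Q$ after step $(t,j)$ when $X_i=x$ and all other machines use $\mu_0$. The marginals of $\psi^\emptyset_{t,j}$ and $\psi^{\{i\}}_{t,j}$ on $Q$ are $\sigma_0$ and $\sigma_1$, where $\sigma_b=\sum_x\mu_b(x)\tau_x$.

Let $Z$ be a uniform bit, let $\bar X\sim\mu_Z$, and let $\bar Q$ be in state $\tau_{\bar X}$. By Lemma~\ref{lem:tools}(a),(c) and Definition~\ref{def:sdpi},
\[
\delta_{t,i,j}^2=2\h^2(\sigma_0,\sigma_1)\le2\,\I(Z;\bar Q)\le2\beta\,\I(\bar X;\bar Q).
\]
The law $\bar\mu$ of $\bar X$ satisfies $\bar\mu\le\frac{c+1}2\mu_0$. By Lemma~\ref{lem:tools}(d),
\[
\I(\bar X;\bar Q)\le\sum_x\bar\mu(x)D(\tau_x\|\sigma_0)\le\frac{c+1}2\sum_x\mu_0(x)D(\tau_x\|\sigma_0)=\frac{c+1}2\,\I(X_i;Q)_{\psi^\emptyset_{t,j}} .
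\]
Now sum over $t,i,j$.
\end{proof}

For Lemma~\ref{lem:tensor} we follow the squared distance from $z_j^\emptyset$ to $K_j^T$ as $j$ grows. Machines outside $T$ cannot increase it. A machine $i\in T$ can increase it by a term linear in $e_{i,i}$, which is too much. We will show that a large increase would be followed by a much larger decrease if a long gap came next, and that long gaps are frequent enough to pay for it. To compare decreases at nearby histories, we smooth the distance by a sup-convolution, as in the regularization of Lasry and Lions~\cite{LL}. For a nonempty closed $K\subseteq\mathcal E$ define
\[
\Psi_K(z)=\sup_{w\in\mathcal E}\bigl\{\dist(w,K)^2-2\|w-z\|^2\bigr\}.
\]

\begin{lemma}\label{lem:smooth}
Let $K\subseteq K'\subseteq\mathcal E$ be nonempty and closed.
\begin{enumerate}
\item[(a)] $\dist(z,K)^2\le\Psi_K(z)\le2\dist(z,K)^2$, and $\Psi_{OK}(Oz)=\Psi_K(z)$ for every unitary $O$.
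\item[(b)] $\Psi_K-\Psi_{K'}\ge0$, and $\sqrt{\Psi_K-\Psi_{K'}}$ is $2$-Lipschitz. Taking $K'=\mathcal E$, so is $\sqrt{\Psi_K}$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:smooth}. Write $\Psi^T_j$ for $\Psi_{K^T_j}$. Proposition~\ref{prop:cut}(a) and Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:mono}
\Psi^T_j(\mathbf V_j^{T(j)}z)\le\Psi^T_{j-1}(z)\qquad\text{for every }z\in\mathcal E .
\end{equation}
The central estimate handles one element of $T$ together with the gap after it.

\begin{lemma}\label{lem:gap}
Let $T'\subseteq[m]$ have largest element $i\le m-k$. Put $j_s=i+2^s-1$ for $0\le s\le L$, and let $\Lambda$ be distributed as $\Lambda_1$. Then
\[
\Bigl(1-\frac1k\Bigr)^2\,\E_\Lambda\,\Psi^{T'}_{j_\Lambda}(z^\emptyset_{j_\Lambda})\le\Psi^{T'}_{i-1}(z^\emptyset_{i-1})+64\sum_{j=i}^me_{i,j}^2 .
\]
\end{lemma}

\begin{proof}
For $j\ge i-1$ put
\[
g_j=\Psi^{T'}_j(z^\emptyset_j),\qquad g'_j=\Psi^{T'}_j(z_j^{\{i\}}).
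\]
By~\eqref{eq:mono}, both sequences are nonincreasing for $j\ge i$. Since runs $\{i\}$ and $T'$ agree at machine $i$, we also have $g_i'\le g'_{i-1}$.

\smallskip\emph{Step 1: the two histories are close up to symmetries.}
Fix $j\ge i$. Let $W_t$ attain $\delta_{t,i,j}$, and put $W_0=I$ and $\delta_{0,i,j}=0$. After step $(t,j)$ and before step $(t+1,i)$, only machines outside $[i,j]$ act. Their unitaries are the same in runs $\emptyset$ and $\{i\}$, and they commute with $W_t$. The two runs also agree before step $(1,i)$. Hence
\[
\|W_{t-1}\psi^{\{i\}}_{t,u}-\psi^\emptyset_{t,u}\|=\delta_{t-1,i,j}\qquad(1\le t\le P,\ 0\le u\le i-1).
\]
The $W_t$ define an inner map $\mathbf W$ at cut $j$. The choice $O_t=W_{t-1}$ defines an outer map $\mathbf O$ at cut $i-1$. They satisfy
\begin{equation}\label{eq:close}
\|\mathbf Wz_j^{\{i\}}-z^\emptyset_j\|\le\sqrt2\,e_{i,j},\qquad\|\mathbf Oz_{i-1}^{\{i\}}-z^\emptyset_{i-1}\|\le\sqrt2\,e_{i,j}.
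\end{equation}

\smallskip\emph{Step 2: comparing values and decreases.}
By Proposition~\ref{prop:cut}(b), $\Psi_j^{T'}$ is invariant under $\mathbf W$ and $\Psi_{i-1}^{T'}$ is invariant under $\mathbf O$. So~\eqref{eq:close} and Lemma~\ref{lem:smooth}(b) give
\begin{equation}\label{eq:values}
\sqrt{g_j}\le\sqrt{g_j'}+\sqrt8\,e_{i,j},\qquad\sqrt{g_i'}\le\sqrt{g'_{i-1}}\le\sqrt{g_{i-1}}+\sqrt8\,e_{i,j}.
\end{equation}
Next let $j'>j$ and $\mathbf V=\mathbf V^0_{j'}\cdots\mathbf V^0_{j+1}$. Put $K=K_j^{T'}$ and $K'=\mathbf V^{-1}K_{j'}^{T'}$. Then $K\subseteq K'$ by Proposition~\ref{prop:cut}(a). The map $\mathbf W$ commutes with $\mathbf V$ and is inner at both cuts, so it preserves $K$ and $K'$. Therefore $\Psi_K-\Psi_{K'}$ equals $g_j-g_{j'}$ at $z^\emptyset_j$, and equals $g'_j-g'_{j'}$ at $\mathbf Wz_j^{\{i\}}$. By Lemma~\ref{lem:smooth}(b),
\begin{equation}\label{eq:drops}
\sqrt{g_j-g_{j'}}\le\sqrt{g'_j-g'_{j'}}+\sqrt8\,e_{i,j}.
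\end{equation}

\smallskip\emph{Step 3: averaging over the gap.}
For $0<q<1$, Cauchy--Schwarz gives $(a+b)^2\le a^2/(1-q)+b^2/q$. Thus
\begin{equation}\label{eq:young}
\sqrt u\le\sqrt v+\sqrt8\,e\quad\Longrightarrow\quad(1-q)u\le v+8e^2/q .
\end{equation}
Since $\Pr[\Lambda\le s]=1-2^{-s-1}$ for $s<L$,
\[
\E\,g_{j_\Lambda}=g_{j_L}+\sum_{s<L}(1-2^{-s-1})(g_{j_s}-g_{j_{s+1}}).
\]
Apply~\eqref{eq:young} to~\eqref{eq:drops} with $q=2^{-s-1}$. Apply it also to both parts of~\eqref{eq:values} with $j=j_L$ and $q=1/k$, using $k\le2^{L+1}$. We obtain
\begin{align*}
(1-2^{-s-1})(g_{j_s}-g_{j_{s+1}})&\le g'_{j_s}-g'_{j_{s+1}}+16\cdot2^se_{i,j_s}^2\qquad(s<L),\\
(1-1/k)\,g_{j_L}&\le g'_{j_L}+16\cdot2^Le^2_{i,j_L},\\
(1-1/k)\,g_i'&\le g_{i-1}+16\cdot2^Le^2_{i,j_L}.
\end{align*}
In the sum of the first two lines, the primed terms telescope to $g'_{j_0}=g_i'$. All terms on the left are nonnegative, so $(1-1/k)\E\,g_{j_\Lambda}\le g_i'+16\sum_{s\le L}2^se_{i,j_s}^2$. The third line then gives
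\[
(1-1/k)^2\,\E\,g_{j_\Lambda}\le g_{i-1}+32\sum_{s\le L}2^se_{i,j_s}^2 .
\]
For $s\ge1$ there are $2^{s-1}$ indices $j\in(j_{s-1},j_s]$, and each has $e_{i,j}\ge e_{i,j_s}$. Hence the last sum is at most $2\sum_{j\ge i}e_{i,j}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
For $1\le r\le k+1$ let $\Phi_r=\Psi^T_{i_r-1}(z^\emptyset_{i_r-1})$. It depends on $T$ only through $T\cap[i_r-1]$, so it is determined by $i_1,\dots,i_r$. No element of $T$ precedes $i_1$, so $\Phi_1=0$.

Condition on $i_1,\dots,i_r$, where $r\le k$. If $i_r>m-k$ then $\Phi_{r+1}=\Phi_r$. Otherwise $\Lambda_r$ is independent of the conditioning, and Lemma~\ref{lem:gap} with $T'=\{i_1,\dots,i_r\}$ bounds the conditional expectation of $\Phi_{r+1}$. For $i\le m-k$, the event $i_r=i$ forces $i_1=i-\sum_{u<r}2^{\Lambda_u}$, so it has probability at most $2/m$. Consequently
\[
(1-1/k)^2\,\E\,\Phi_{r+1}\le\E\,\Phi_r+\frac{128}m\sum_{i\le j}e_{i,j}^2 .
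\]
Since $(1-1/k)^{-2k}\le16$, iterating gives $\E\,\Phi_{k+1}\le2^{11}\frac km\sum_{i\le j}e_{i,j}^2$.

All elements of $T$ are smaller than $i_{k+1}$. By Lemma~\ref{lem:smooth}(a) and~\eqref{eq:mono},
\[
\dist(z^\emptyset_m,K^T_m)^2\le\Psi^T_m(z^\emptyset_m)\le\Phi_{k+1}.
\]
Proposition~\ref{prop:cut}(c) completes the proof.
\end{proof}

\section{Applications to Streaming Problems}\label{sec:apps}

\subsection{Warm-up: Detecting a heavy item}

Suppose machine $j$ receives a vector $X_j=(X_{j,1},\dots,X_{j,n})$, whose null distribution is $\mu_0^n$. From a protocol $\Pi$ for such inputs we obtain a one-coordinate protocol $\Pi^a$ for each $a\in[n]$. In $\Pi^a$, machine $j$ uses its input as $X_{j,a}$. It prepares the other coordinates from $\mu_0$, in purified form, inside its private register, and then follows $\Pi$.

\begin{theorem}[Direct sum]\label{thm:sum}
If $\Pi$ makes $P$ passes with $S$-qubit messages, then
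\[
\sum_{a=1}^n\IC(\Pi^a)\le P(P+1)\,mS .
\]
\end{theorem}

We prove this in Section~\ref{sec:sum}. Now let $k$ and $m$ be as in Definition~\ref{def:gap}, and consider two distributions on $m\times n$ bit matrices.
\begin{itemize}
\item Under $\mathcal D_0$, the entries $X_{j,a}$ are independent and equal $1$ with probability $1/m$.
\item Under $\mathcal D_1$, we independently draw a matrix from $\mathcal D_0$, a uniform $a^*\in[n]$ and a gapped set $T$. We then set $X_{j,a^*}=1$ for all $j\in T$.
\end{itemize}

\begin{theorem}\label{thm:heavy}
The acceptance probabilities of a $P$-pass ring protocol with $S$-qubit messages under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $128\sqrt{P^3kmS/n}$. In particular, a difference of at least $1/4$ requires
\[
S=\Omega\!\left(\frac n{P^3k^2\log k}\right).
\]
\end{theorem}

\begin{proof}
Let $\mu_0$ be Bernoulli with mean $1/m$ and let $\mu_1$ be the point mass at $1$. Then $\mu_1\le m\mu_0$ and $\beta\le1$. Let $\rho^a_T$ be the final message of $\Pi^a$ in run $T$. The final message of $\Pi$ is $\rho^a_\emptyset$ under $\mathcal D_0$, for every $a$, and it is $\E_{a,T}\,\rho^a_T$ under $\mathcal D_1$. By Theorems~\ref{thm:main} and~\ref{thm:sum},
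\[
\E_{a,T}\,\h^2(\rho^a_\emptyset,\rho^a_T)\le2^{11}(m+1)P\,\frac km\cdot\frac{P(P+1)mS}n\le\frac{2^{13}P^3kmS}n .
\]
Apply Lemma~\ref{lem:tools}(b) and Jensen's inequality.
\end{proof}

Below we write $f_a=\sum_jX_{j,a}$. Apart from $f_{a^*}$, these are independent binomial variables with mean $1$. They satisfy $\Pr[f_a\ge u]\le1/u!$ for integers $u\ge0$, so each of their moments is bounded independently of $m$. By~\eqref{eq:size}, $f_{a^*}\ge k$ with probability at least $0.99$ under $\mathcal D_1$.

\subsection{Frequency moments}

\begin{theorem}\label{thm:moments}
Fix $p>2$. Let $n$ be sufficiently large and $n^{-1/2}\le\epsilon\le1/2$. Suppose a $P$-pass quantum algorithm with space $S$ returns a $(1\pm\epsilon)$-approximation of $F_p$, with probability at least $2/3$, on every insertion-only stream over $[n]$ of length at most $3n$. Then
\[
S=\Omega_p\!\left(\frac{n^{1-2/p}}{\epsilon^{2/p}P^3\log n}\right).
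\]
\end{theorem}

\begin{proof}
Machine $j$ supplies the items $a$ with $X_{j,a}=1$, in increasing order. The resulting stream has frequencies $f_a$. Let $\nu=\E f_a^p$ under $\mathcal D_0$. By Chebyshev's inequality there is a constant $B\ge1$, depending only on $p$, such that $\nu\le B$ and each of the following holds with probability at least $0.99$:
\[
F_p\le\nu n+B\sqrt n\ \text{ under }\mathcal D_0,\qquad\sum_{a\ne a^*}f_a^p\ge\nu n-B\sqrt n\ \text{ under }\mathcal D_1 .
\]
Take $k=\lceil(10B\epsilon n)^{1/p}\rceil$, so that $2\le k\le n$. Under both distributions the stream has length at most $3n$ with probability $1-o(1)$. Since $\sqrt n\le\epsilon n$, we have $(1-\epsilon)k^p>2\epsilon\nu n+2B\sqrt n$. Equivalently,
\[
(1-\epsilon)(\nu n-B\sqrt n+k^p)>(1+\epsilon)(\nu n+B\sqrt n).
\]
Accept when the estimate exceeds the right-hand side. This happens with probability at most $1/3+0.01+o(1)$ under $\mathcal D_0$, and at least $2/3-0.02-o(1)$ under $\mathcal D_1$. Theorem~\ref{thm:heavy} gives the bound.
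\end{proof}

\subsection{Lower bound for symmetric norms}

A norm $\ell$ on $\mathbb R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. Let $b_d$ and $\lambda_d$ be its maximum and its median on the Euclidean unit sphere of $\mathbb R^d\subseteq\mathbb R^n$. Then
\[
\mmc(\ell)=\max_{d\le n}b_d/\lambda_d .
\]
Comparison with the $\ell_1$ and $\ell_\infty$ norms shows that $1\le\mmc(\ell)\le n$. By~\cite{BBCKY}, a classical one-pass algorithm approximates $\ell$ to any constant accuracy, on turnstile streams of polynomial length, with $\mmc(\ell)^2(\log n)^{O(1)}$ bits. We adapt the reduction behind their classical lower bound so that it starts from Theorem~\ref{thm:heavy}.

\begin{theorem}\label{thm:norms}
Let $n$ be sufficiently large and let $\ell$ be a symmetric norm on $\mathbb R^n$. Suppose a $P$-pass quantum algorithm with space $S$ returns a $(1\pm\frac12)$-approximation of $\ell$, with probability at least $2/3$, on every turnstile stream of length at most $n^5$. Then
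\[
S=\Omega\!\left(\frac{\mmc(\ell)^2}{P^3\log^2n}\right).
\]
\end{theorem}

\begin{proof}
Let $d$ attain $\mmc(\ell)$ and let $\mathbf 1$ be the all-ones vector of $\mathbb R^d$. For a small absolute constant $\gamma>0$, each coordinate of a random unit vector $x\in\mathbb R^d$ has absolute value below $\gamma/\sqrt d$ with probability at most $1/8$. So with probability at least $3/4$, at least half of the coordinates reach this value, and then $\ell(x)\ge\gamma\ell(\mathbf 1)/(2\sqrt d)$. Therefore
\begin{equation}\label{eq:ones}
\ell(\mathbf 1)=O(\sqrt d\,\lambda_d).
\end{equation}
Let $v\in\mathbb R^d$ be a unit vector with $\ell(v)=b_d$, and round $2\sqrt d\,v$ to a nearest integer vector $w$. The rounding error has Euclidean length at most $\sqrt d/2$. Hence $\|w\|_2\le3\sqrt d$ and $\ell(w)\ge\sqrt d\,b_d$.

We use $\mathcal D_0$ and $\mathcal D_1$ with $N=n^3$ items. Let $w_1,\dots,w_N\in\mathbb R^d$ be obtained from $w$ by independent uniform permutations and sign changes. Machine $j$ adds $w_a$ to the stream for each $a$ with $X_{j,a}=1$. The final vector is $y=\sum_af_aw_a$. The bound of Theorem~\ref{thm:heavy} on the acceptance probabilities holds for each choice of the $w_a$, and so it holds on average.

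Under $\mathcal D_0$, for each $u\in[d]$ the sum $\sum_af_a^2w_{a,u}^2$ has mean at most $18N$ and variance $O(Nd)$. By Chebyshev's inequality, all $d$ sums are at most $19N$ except with probability $O(d^2/N)=o(1)$. Hoeffding's inequality for the random signs then gives $\|y\|_\infty=O(\sqrt{N\log n})$ with probability $1-o(1)$. By~\eqref{eq:ones}, in that case
\[
\ell(y)\le\theta:=C\lambda_d\sqrt{Nd\log n}
\]
for an absolute constant $C$. Under $\mathcal D_1$, the same argument applies to $y-f_{a^*}w_{a^*}$.

Take $k=\lceil5\theta/(\sqrt d\,b_d)\rceil=\Theta(\sqrt{N\log n}/\mmc(\ell))$, which lies between $2$ and $N$. Under $\mathcal D_1$ we have $\ell(y)\ge k\ell(w)-\theta\ge4\theta$ with probability at least $0.99-o(1)$. Under both distributions the stream has length $O(Nd)\le n^5$ with probability $1-o(1)$. Accepting when the estimate is at least $2\theta$ thus separates the acceptance probabilities by more than $1/4$. Theorem~\ref{thm:heavy} gives $S=\Omega(N/(P^3k^2\log k))$, as claimed.
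\end{proof}

\section{Direct-sum Theorem for Ring Protocols}\label{sec:sum}

We prove Theorem~\ref{thm:sum}. All quantities in this section refer to the null run. We may assume that all inputs are prepared before the first step. This changes $\psi^\emptyset_{1,j}$ only by unitaries on $A_{>j}$, so it does not affect~\eqref{eq:ic}.

\begin{proposition}\label{prop:capacity}
For all $t$ and $j$, $\ \sum_{i\le j}\I(X_i;Q_{i,j})_{\psi^\emptyset_{t,j}}\le2tS$.
\end{proposition}

\begin{proof}
Fix $j$ and write $B_i=A_{<i}A_{>j}$. Let $J_{t,i}$ be the value of $\I(X_i;B_iM)$ after step $(t,j)$. Let $J_{0,i}=0$, which is its initial value. After step $(t,j)$, the chain rule gives
\[
J_{t,i}=\I(X_i;B_i)+\I(X_i;M\mid B_i).
\]
Steps $(t,i),\dots,(t,j)$ do not change the marginal on $X_iB_i$, because $X_i$ is classical in that marginal and is used only as a control. So the first term is at most the value of $\I(X_i;B_iM)$ just before step $(t,i)$. That value is $J_{t-1,i}$. Indeed, all steps since $(t-1,j)$, or since the start if $t=1$, are unitaries on $B_iM$.

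The second term is at most $\I(A_i;M\mid B_i)$ by strong subadditivity. By the chain rule,
\[
\sum_{i\le j}\I(A_i;M\mid A_{<i}A_{>j})=\I(A_{\le j};M\mid A_{>j})\le2S .
\]
Hence $\sum_iJ_{t,i}\le\sum_iJ_{t-1,i}+2S$, and the proposition follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The null runs of $\Pi$ and of each $\Pi^a$ have the same global states and the same registers $A_j$. The coordinates of $X_i$ are independent, so Lemma~\ref{lem:tools}(e) gives $\sum_a\I(X_{i,a};Q_{i,j})\le\I(X_i;Q_{i,j})$. By Proposition~\ref{prop:capacity},
\[
\sum_a\IC(\Pi^a)\le\sum_{t=1}^P\sum_{j=1}^m2tS=P(P+1)mS.\qedhere
\]
\end{proof}

\section{Smoothing the Distance to a Set}\label{sec:smooth}

We prove Lemma~\ref{lem:smooth}, viewing $\mathcal E$ as a real Hilbert space. The sets need not be convex. The last step is the familiar gradient bound for nonnegative functions, which goes back to Glaeser~\cite{Gla}.

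\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) Let $d=\dist(z,K)$. The choice $w=z$ gives the lower bound. If $\|w-z\|=r$, the expression in the supremum is at most $(d+r)^2-2r^2\le2d^2$. Unitary invariance is immediate from the definition.

(b) Since $\dist(\cdot,K)\ge\dist(\cdot,K')$, the function $\Delta=\Psi_K-\Psi_{K'}$ is nonnegative. The function $\Psi_{K'}(z)+2\|z\|^2$ is a supremum of affine functions of $z$, so it is convex. On the other hand,
\[
\Psi_K(z)-2\|z\|^2=\sup_w\Bigl\{\bigl(\dist(w,K)^2-\|w\|^2\bigr)-\|w-2z\|^2\Bigr\}.
\]
Here $\dist(w,K)^2-\|w\|^2=\inf_{v\in K}(\|v\|^2-2\langle v,w\rangle)$ is concave. So the expression in braces is jointly concave in $(w,z)$, and its supremum over $w$ is concave in $z$.

It follows that $\Delta(z)-4\|z\|^2$ is concave and finite everywhere, so it has a supergradient at each point. Thus for every $z$ there is a vector $\xi$ with
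\[
0\le\Delta(z+u)\le\Delta(z)+\langle\xi,u\rangle+4\|u\|^2\qquad\text{for all }u .
\]
Taking $u=-\xi/8$ gives $\|\xi\|\le4\sqrt{\Delta(z)}$. Substituting back, $\Delta(z+u)\le(\sqrt{\Delta(z)}+2\|u\|)^2$ for all $z$ and $u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem{BBCKY} J.~B{\l}asiok, V.~Braverman, S.~R. Chestnut, R.~Krauthgamer and L.~F. Yang. Streaming symmetric norms via measure concentration. \emph{STOC}, 2017.

\bibitem{BGKMT} M.~Braverman, A.~Garg, Y.~K. Ko, J.~Mao and D.~Touchette. Near-optimal bounds on the bounded-round quantum communication complexity of disjointness. \emph{SIAM J. Comput.}, 47(6), 2018.

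\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

\bibitem{BGLWWZ} M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff and J.~Zhang. A new information complexity measure for multi-pass streaming with applications. \emph{STOC}, 2024.

\bibitem{BGW} M.~Braverman, S.~Garg and D.~P. Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.

\bibitem{CKS} A.~Chakrabarti, S.~Khot and X.~Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. \emph{CCC}, 2003.

\bibitem{Gla} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13(2), 1963.

\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum Chebyshev's inequality and applications. \emph{ICALP}, 2019. arXiv:1807.06456.

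\bibitem{IW} P.~Indyk and D.~P. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.

\bibitem{JRS} R.~Jain, J.~Radhakrishnan and P.~Sen. A lower bound for the bounded round quantum communication complexity of set disjointness. \emph{FOCS}, 2003. Numbering as in arXiv:quant-ph/0303138.

\bibitem{Jay} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.

\bibitem{KWHZK} P.~Kwiat, H.~Weinfurter, T.~Herzog, A.~Zeilinger and M.~A. Kasevich. Interaction-free measurement. \emph{Phys. Rev. Lett.}, 74, 1995.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem{Mon} A.~Montanaro. The quantum complexity of approximating the frequency moments. \emph{Quantum Inf. Comput.}, 16, 2016. arXiv:1505.00113.

\bibitem{NT} A.~Nayak and D.~Touchette. Augmented index and quantum streaming algorithms for DYCK(2). \emph{CCC}, 2017.

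\bibitem{Wat} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{YZ} P.~Yao and Y.~Zhou. Information potential: A variational approach to quantum information complexity. arXiv:2609.39328, 2026.

\end{thebibliography}

\appendix

\section{The Inequality Fails without Gaps}\label{app:example}

The following example is a variant of the quantum Zeno construction of~\cite{KWHZK}. It is not used in the proofs above.

Let $P=1$, and take $\mu_0,\mu_1$ as in the proof of Theorem~\ref{thm:heavy}, so that $c=m$. Let $M$ and each $R_j$ be a qubit starting in $\ket0$. On input $1$, machine $j$ rotates $M$ by the angle $\pi/(2m)$. On input $0$, it swaps $M$ with $R_j$. Then $\rho_{[m]}$ is the pure state $\ket1$, while $\rho_\emptyset$ has weight at most $1/m$ on $\ket1$. Hence $\h^2(\rho_\emptyset,\rho_{[m]})=1-o(1)$.

In the null run, the state of $A_{<i}M$ before machine $i$ acts is a vector $u\otimes\ket0+v\otimes\ket1$. The number of consecutive ones just before $i$ has second moment $O(1/m)$, so $\|v\|^2=O(m^{-3})$. After machine $i$ acts, the marginal on $A_{<i}M$ has rank at most $4$ and weight $1-O(m^{-3})$ on the direction of $u\otimes\ket0$. Its entropy, and therefore $\I(X_i;Q_{i,i})$, is $O(m^{-3}\log m)$.

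For $j>i$, the state of $Q_{i,j}$ is independent of $X_i$ unless $X_{i+1}=\dots=X_j=1$. So the term $(i,j)$ of~\eqref{eq:ic} is at most $m^{-(j-i)}$ times the term $(i,i)$. Altogether $c\beta\cdot\IC(\Pi)=O((\log m)/m)$, which tends to $0$.

\section{Toolbox}\label{app:tools}

Part (c) below is Lemma~2 of~\cite{JRS}. The other parts are standard; see~\cite{Wat}. We write $D$ for quantum relative entropy.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] (Uhlmann) If unit vectors $\psi,\psi'$ on $AQ$ have marginals $\rho,\rho'$ on $Q$, then $\min_W\|W\psi'-\psi\|^2=2\h^2(\rho,\rho')$, where $W$ ranges over unitaries on $A$.
\item[(b)] (Fuchs--van de Graaf) The acceptance probabilities of any measurement on $\rho$ and on $\rho'$ differ by at most $\sqrt2\,\h(\rho,\rho')$.
\item[(c)] If $Z$ is a uniform bit and $Q$ is in state $\sigma_Z$, then $\h^2(\sigma_0,\sigma_1)\le\I(Z;Q)$.
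\item[(d)] If $X\sim\mu$ and $Q$ is in state $\tau_X$, then $\I(X;Q)=\min_\sigma\sum_x\mu(x)D(\tau_x\|\sigma)$. The minimum is attained at $\sigma=\sum_x\mu(x)\tau_x$.
\item[(e)] If $Y_1,\dots,Y_n$ are independent and classical, then $\sum_a\I(Y_a;Q)\le\I(Y_1\cdots Y_n;Q)$.
\item[(f)] Conditional mutual information is nonnegative and obeys the chain rule. If $M$ has $S$ qubits, then $\I(A;M\mid B)\le2S$.
\end{enumerate}
\end{lemma}

\end{document}
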